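# Multiple Response Learning Automata With Six Distinct Algebraic Rates Have a Limiting Density for Every Small Step Size

Claude

*Autonomous unpublished manuscript*

Abstract— **The action probabilities of an ergodic linear learning automaton converge in distribution. Does the limit have a density once learning is slow enough? For a single adaptation rate, this contains the open problem of Bernoulli convolutions with parameter close to 1. In this paper, we answer the question for Multiple Response Linear automata whose rates are positive algebraic numbers, provided that some action has at least six different rates. Given $q<\infty$ and a positive lower bound on the response probabilities, the limit has a density in $L^q$ for every sufficiently small step size. No step size is exceptional, and the number of actions is arbitrary. The same conclusion holds for explicit one-parameter families of self-similar measures, such as the one generated by the maps $x\mapsto(1-j\theta)x+(-1)^j$, $j=1,\dots,6$, with equal weights.**

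## I. Introduction

A learning system that keeps adapting to random responses never comes to rest. What it has learned is described by the limiting distribution of its state. For the linear models of mathematical psychology [5], and for the learning automata derived from them, it is therefore a basic question whether this distribution has a density or is carried by a set of zero volume.

Karlin [10] studied these distributions at the start of the subject. The simplest one comes from the two-action $L_{R-P}$ automaton with complementary actions. It is the Bernoulli convolution whose parameter $\lambda$ is one minus the learning rate. Erdős [7], [8] shows that this measure is singular when $1/\lambda$ is a Pisot number in $(1,2)$, and that it has a density for almost every $\lambda$ near 1. Solomyak [21] obtains a density for almost every $\lambda>1/2$, and Shmerkin [20] shows that the exceptions have dimension zero. Whether *every* $\lambda$ near 1 gives a density is open. Breuillard and Varjú [4] derive full dimension near 1 from Lehmer's conjecture, and new singular parameters are found in [18].

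For unequal contraction ratios, Saglietti, Shmerkin and Solomyak [19] prove absolute continuity for almost every supercritical choice of ratios. Bárány, Simon, Solomyak and Śpiewak [1] allow the probabilities to depend on the state, as they do in an automaton, and obtain almost every parameter under a transversality condition. Individual algebraic parameters are treated by Varjú [22], by Kittle and Kogler [12], [14], and in [23], [24]. The dimension of every self-similar measure on the line is expressed through its entropy rate in [13], [17], but this does not decide whether there is a density. Finally, Lindenstrauss and Varjú [15] do obtain a density for all contraction ratios near 1. They need dimension at least three and rotations with a spectral gap, whereas the maps of a learning automaton have no rotations.

Thus, previous results without rotations either leave out an unknown set of parameters or concern special parameters. We know of no explicit family of homotheties, with fixed weights and ratios tending to 1, for which a density had been established on a whole interval of parameters.

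In this paper, we show that the Multiple Response automata of Economides [6] provide such families. In these automata, each response has its own rate, and a common step size $\theta$ multiplies all the rates. Economides computes the mean of the limit under a condition that ties the rates to the environment. We need no such condition. For algebraic rates, six of which are different and belong to one action, we obtain a density for every small $\theta$, uniformly over environments whose response probabilities are bounded below.

The proof does not try to exclude the arithmetic resonances that obstruct the single rate case. It shows that independent runs of the automaton seldom share a resonance, because their accumulated contractions differ. The model for this is the second moment method for directed polymers [2]. A theorem of Bombieri, Masser and Zannier [3] guarantees enough different contractions for every small $\theta$.

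## II. Multiple Response Learning Automata

The automaton has $K\ge2$ actions. Its state $\mathbf P(n)$ lies in the simplex $\Delta\subset\mathbb R^K$ of probability vectors. It selects action $i$ with probability $P_i(n)$ and receives one of finitely many responses. We call the action together with the response an *event* $s$, and write $i(s)$ for its action. The *environment* is the list of the probabilities $d_s$ of the responses, given the action.

In a *linear scheme*, each event has a rate $\alpha_s\in(0,1)$ and a target $t_s\in\Delta$. When $s$ occurs,

$$\mathbf P(n+1)=\lambda_s\mathbf P(n)+\theta\alpha_st_s,\qquad \lambda_s=1-\theta\alpha_s,\tag{1}$$

where $0<\theta\le1$ is the step size. The *Q-MRL algorithm* of [6] has $R\ge1$ reward responses and $P\ge1$ penalty responses for each action $i$:

$$\begin{aligned}&\text{reward response } r:&&\alpha_s=\alpha_i^r,&&t_s=e_i,\\&\text{penalty response } p:&&\alpha_s=\beta_i^p,&&t_s=(\mathbf 1-e_i)/(K-1).\end{aligned}$$

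Here $e_i$ is the $i$th unit vector and $\mathbf 1=(1,\dots,1)$. Let $\mathbb V=\{x\in\mathbb R^K:\sum x_i=0\}$ and $D=K-1$. We consider all linear schemes with the following two properties of the Q-MRL algorithm.

(A) For all actions $i,j$, some event of action $i$ has a target whose $j$th coordinate is positive.

(B) The differences $t_s-t_{s'}$ with $i(s)=i(s')$ span $\mathbb V$.

The *rank* of the scheme is the rank of the multiplicative group generated by the rational functions

$$\frac{1-\alpha_sz}{1-\alpha_{s'}z},\qquad i(s)=i(s').$$

If one action has six different rates, the rank is at least five. An example is $R=P=3$ with the rates $1,2,3,5,8,13$ divided by $21$. The traditional $L_{R-P}$ automaton with equal rates has rank zero.

## III. Norms of Behavior

In this section, we define the required behavior and state the results. Densities on $\Delta$ refer to $D$-dimensional volume.

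*Definition 1:* An automaton is *ergodic* iff $\mathbf P(n)$ converges in distribution to a law $\nu$ that does not depend on $\mathbf P(0)$.

Norman [16] proves ergodicity for finitely many contractions of a compact space, chosen with Lipschitz probabilities, whenever the distance between the sets reachable in $n$ steps from any two states tends to zero. Suppose that (A) holds and all $d_s>0$. Then every state can reach the interior of $\Delta$ in $K$ steps, and from there every sequence of events is possible. So the automaton is ergodic.

*Definition 2:* A scheme is *$L^q$-regular* iff for every $\delta>0$ there is $\theta_0>0$ such that $\nu$ has a density in $L^q$ for every $\theta\in(0,\theta_0)$ and every environment with all $d_s\ge\delta$.

**Theorem 1:** A linear scheme that satisfies (A) and (B), has algebraic rates, and has rank at least five is $L^q$-regular for every $1\le q<\infty$.

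The step size, the targets and the response probabilities need not be algebraic. The proof occupies Sections IV–VI. First, we give two special cases.

**Corollary 1:** The Q-MRL algorithm with positive algebraic rates, in which some action has at least six different rates, is $L^q$-regular for every $1\le q<\infty$.

*Proof:* Rewards and penalties together give (A). The differences of their targets are multiples of $Ke_i-\mathbf 1$, which gives (B). □

**Corollary 2:** Let $a_1,\dots,a_N$ be positive algebraic numbers that take at least six different values. Let $b_1,\dots,b_N\in\mathbb R^D$ be such that the points $b_j/a_j$ lie in no affine hyperplane. For all $1\le q<\infty$ and $\delta>0$ there is $\theta_0>0$ such that the self-similar measure of the maps $x\mapsto(1-\theta a_j)x+b_j$ has a density in $L^q$, for every $\theta\in(0,\theta_0)$ and all weights that are at least $\delta$.

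*Proof:* Rescale the $a_j$ by a rational factor so that $a_j<1$. In the variable $\theta x$, the maps have the form (1) with targets $b_j/a_j$. An affine change of coordinates puts these targets in the interior of $\Delta$, with $K=D+1$. Give every action the same list of rates, targets and probabilities. The selected action is then irrelevant, and Theorem 1 applies. □

## IV. Histories

It suffices to treat integers $q\ge2$. Fix the scheme, $\delta$ and $q$. Positive constants $C,c$ depend only on these data. The symbol $\Lambda$ stands for $e^{C/\theta}$ and, like $C$, may change from line to line.

A large integer $T$ will be chosen at the end. Constants that depend on it are written $C_T$. Throughout, $\theta$ is small, and how small may depend on $T$. Thus $C_T\le e^{1/\theta}$, so that the constant in $\Lambda$ never depends on $T$. We write $\mathrm e(x)=e^{2\pi ix}$ and $\bar\lambda=\max\lambda_s\le1-c\theta$.

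The state affects the future through the selection of actions. To isolate this effect, we let each step copy its action from the target of a random earlier step, in the spirit of [9]. A *history* $h$ of length $n$ consists of events $s_1,\dots,s_n$ and *parents* $\pi(m)\in\{0,\dots,m-1\}$. Put $\omega_0=\mathbf 1/K$, $\omega_k=\theta\alpha_{s_k}t_{s_k}$, and

$$\Pr(h)=\prod_{m=1}^n\Big[d_{s_m}\,\omega_{\pi(m),\,i(s_m)}\prod_{\pi(m)<l<m}\lambda_{s_l}\Big].\tag{2}$$

If $\mathbf P(0)=\omega_0$, then $\mathbf P(m-1)=\sum_{k<m}\omega_k\prod_{k<l<m}\lambda_{s_l}$. Hence, summing (2) over the parents gives the law of the automaton. Formula (2) defines an infinite random history, and $h_n$ denotes its first $n$ steps. Given the first $m-1$ steps,

$$\Pr[\pi(m)=k]\le\theta\bar\lambda^{m-1-k}\ \ (k\ge1),\qquad\Pr[\pi(m)\le k]\le\bar\lambda^{m-1-k}\ \ (k\ge0).\tag{3}$$

The *duration* of $h$ is $\tau(h)=-\sum_m\log\lambda_{s_m}$. Let $O(h)$ be the number of steps with parent 0. Let $\mathcal H_\ell$ be the set of histories of even length with $|\tau(h)-\ell|\le1$, and put

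$$\mathbf E_\ell F=\sum_{h\in\mathcal H_\ell}\Pr(h)F(h).$$

A trajectory has at most $C/\theta$ initial segments in $\mathcal H_\ell$, so $\mathbf E_\ell1\le C/\theta$. For functions of several histories, $\mathbf E_\ell$ denotes the product sum.

We group the steps into *pairs* $(2j-1,2j)$. The *depth* $\sigma$ of a pair is the duration of the steps after it. A pair is *free* if its two steps have the same action and neither is a parent. If its events are $s,s'$, put $u=\alpha_s\alpha_{s'}(t_s-t_{s'})$. For $\xi\in\mathbb V$, define

$$W_h(\xi)=\prod_{\text{free pairs}}\varphi(e^{-\sigma}u\cdot\xi),\qquad\varphi(x)=1-\tfrac14\sin^2\pi x=\tfrac78+\tfrac18\cos2\pi x.$$

Let $W_h^{a,b}$ be the product of the factors with $a\le\sigma<b$.

To *cut* $h$ at depth $b\le\tau(h)$ is to separate the pairs of depth less than $b$ from the older ones. The newer part has duration in $[b,b+C\theta]$. Each piece becomes a history when the parents outside it are reset to 0. Let $g$ be the piece between cuts at depths $a<b$, and let $a'$ be the duration of the part newer than $g$. Then

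$$W_h^{a,b}(\xi)\le2^JW_g(e^{-a'}\xi),\tag{4}$$

where $J$ counts the pairs that are free in $g$ but not in $h$.

**Lemma 1:**

(a) For even $n$, $|E\,\mathrm e(\theta^{-2}\xi\cdot\mathbf P(n))|\le E\,W_{h_n}(\xi)$.

(b) The histories that consist of given pieces $g_0,\dots,g_r$, with $g_0$ the oldest, have total probability at most $\Pr(g_0)\prod_{j\ge1}K^{O(g_j)}\Pr(g_j)$. In each of them, at most $\sum_{j\ge1}O(g_j)$ pairs are free in their piece but not in the whole.

(c) For every constant $B\ge1$, $\mathbf E_\ell B^{O}\le\Lambda$, uniformly in $\ell$.

*Proof:* (a) Condition on everything except the order of the two events in each free pair. (A similar conditioning is used in [19].) A later step skips both steps of such a pair or neither. So the only factor of (2) that depends on the order is the $\lambda$ of the first step, which the second step skips. The orders are therefore independent, each with probabilities $\frac12+O(\theta)$.

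Changing one order moves $\mathbf P(n)$ by $\pm\theta^2e^{-\sigma}u$, whatever the other orders are. Finally, $|\kappa\,\mathrm e(x)+1-\kappa|\le\varphi(x)$ when $4\kappa(1-\kappa)\ge\frac12$.

(b) Summing over a parent outside a piece gives a coordinate of the state at the start of the piece. This coordinate is at most 1, and it replaces the factor $1/K$ in (2). Each such parent spoils at most one pair.

(c) By (3), the total number $O$ of steps with parent 0 in the infinite history satisfies $E\,B^O\le\prod_{m\ge0}(1+B\bar\lambda^m)\le\Lambda$. □

Next, we show that there are many steps without children.

**Lemma 2:**

(a) For large $T$,
$$\mathbf E_T\int_{e^{T-3}/q\le|\xi|\le e^{T+2}}W_h(\xi)\,d\xi\le e^{-cT/\theta}.$$

(b) Given the actions and parents of $h_n$, the responses are independent. If $n\ge C/\theta$, then outside an event of probability $Ce^{-cn}$, each action is selected in at least $cn$ steps at which all its responses have conditional probability at least $c$.

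*Proof:* Fix events $s,s'$ of one action $i$, possibly equal. Fix $r$ integers $b\ge1$ at mutual distance at least 3. For each of them, fix a set $G_b\subset[b,b+1]$ that contains at least $c/\theta$ of the numbers $\tau(h_{2j})$ on every trajectory.

Call the pair $(2j+1,2j+2)$ a *candidate* if $\tau(h_{2j})\in\bigcup G_b$, its events are $s,s'$, and $\pi(2j+2)\ne2j+1$. Let $X'$ be the number of candidates, and $X$ the number of those that never have a child. We claim that

$$E\,e^{-X/20}\le e^{-cr/\theta}.\tag{5}$$

While the duration crosses $[b-1,b]$, at least $c/\theta$ steps are made. By (A), each has conditional probability at least $\delta$ of having a target with $i$th coordinate at least $c$. So, with conditional probability at least $1-e^{-c/\theta}$, we have $P_i\ge c$ while the duration stays in $[b,b+2]$. In that case, each pair that starts in $G_b$ is a candidate with conditional probability at least $c$. Treating the $r$ periods in turn gives, for fixed $\gamma\in(0,1)$,

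$$E(1-\gamma)^{X'}\le e^{-c_\gamma r/\theta}.\tag{6}$$

Put $z=1-e^{-1/10}$ and $\psi_k=\prod_{l\ge k}(1-2\theta\bar\lambda^l)$. Then $\psi_k\ge\psi_0\ge c$. Let $X'_n$ count the candidates completed by time $n$, and put

$$M_n=(1-z\psi_0)^{-X'_n}\prod_j(1-z\psi_{k_j}).$$

The product runs over the candidates that are still childless, and $k_j$ is the number of steps made since candidate $j$ was completed. A new candidate contributes the factor 1.

By (3), the next step is a child of candidate $j$ with a probability $\eta_j\le2\theta\bar\lambda^{k_j}$, and these events are disjoint. Write $x_j=1-z\psi_{k_j+1}$. The expected new product over the existing candidates is

$$\Big(\prod_jx_j\Big)\Big[1+\sum_j\eta_j(x_j^{-1}-1)\Big]\le\prod_j[x_j+\eta_j(1-x_j)]\le\prod_j(1-z\psi_{k_j}).$$

Thus $M_n$ is a supermartingale, and Fatou's lemma gives $E[(1-z\psi_0)^{-X'}e^{-X/10}]\le1$. The Cauchy–Schwarz inequality and (6) now give (5).

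(a) Substitute $\xi=e^{\tau(h)}\zeta$. Then $c\le|\zeta|\le C$, and the Jacobian is at most $C_T$. A free pair that ends at time $2j$ contributes the factor $\varphi(e^{\tau(h_{2j})}u\cdot\zeta)$.

For fixed $\zeta$, use (B) to choose $s,s'$ with $|u\cdot\zeta|\ge c$. Let $G_b$ be the set of $x\in[b,b+1]$ for which $e^xu\cdot\zeta$ is at distance at least $1/4$ from the integers. For $C\le b\le T-3$, this set consists of at most $C_T$ intervals of total length at least $1/4$. Hence (5) applies with $r\ge T/4$.

At a candidate, the argument of $\varphi$ is at distance at least $1/4-C_T\theta\ge1/5$ from the integers, so $\varphi\le e^{-1/20}$. The candidates that never have a child are free in every $h_n\in\mathcal H_T$. The sum in (a) is therefore at most $C_T\theta^{-1}e^{-cT/\theta}$, which suffices.

(b) For fixed actions and parents, (2) is a product of functions of the single events $s_m$. This gives independence. A childless step that is skipped by $k$ later steps has conditional response probabilities proportional to $d_s\lambda_s^k$.

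Apply (5) with $G_b=[b,b+1]$ and $r$ of order $n\theta$. By Markov's inequality, each action has at least $cn$ childless steps, outside an event of probability $Ce^{-cn}$. By (3), the variables $\theta(m-1-\pi(m))$ have uniformly bounded conditional exponential moments of some fixed order. So the total number of skips is at most $Cn/\theta$, outside an event of probability $e^{-n}$. Then all but $cn/2$ steps have $k\le C/\theta$, with a larger $C$. For these steps, $\lambda_s^k\ge c$. □

We also need two deterministic facts. The first is the classical majorant property of positive definite functions.

**Lemma 3:**

(a) Take finitely many vectors $x_j$ in a Euclidean space of dimension at most $qD$, and real numbers $\gamma_j$. For every ball $B$ of radius at most $Cr$,
$$\int_B\prod_j\varphi(x_j\cdot\xi+\gamma_j)\,d\xi\le C\int_{|\xi|\le r}\prod_j\varphi(x_j\cdot\xi)\,d\xi.$$

(b) For $a<b\le\infty$, the function $W_h^{a,b}$ varies by a factor of at most $\Lambda$ on any set of diameter at most $Ce^a$.

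*Proof:* (a) Let $\chi$ be the self-convolution of the indicator of $\{|\xi|\le r/2\}$, normalized by $\chi(0)=1$. Then $0\le\chi\le1$ and $\hat\chi\ge0$. Also, $\chi$ vanishes for $|\xi|>r$, and $\chi\ge c$ for $|\xi|\le r/2$. Expand the product into exponentials. Since $\varphi$ has nonnegative Fourier coefficients,

$$\int\chi(\xi-\xi_0)\prod_j\varphi(x_j\cdot\xi+\gamma_j)\,d\xi\le\int\chi(\xi)\prod_j\varphi(x_j\cdot\xi)\,d\xi.$$

Now cover $B$ by $C$ balls of radius $r/2$.

(b) The function $\log\varphi$ is Lipschitz, and $\sum_{\sigma\ge a}e^{-\sigma}\le Ce^{-a}/\theta$. □

## V. Separation of the Rates

Choose five multiplicatively independent functions

$$\rho_j(z)=\frac{1-\alpha_{s_j}z}{1-\alpha_{s'_j}z},\qquad i(s_j)=i(s_j'),$$

and put $y=(\log\rho_1(\theta),\dots,\log\rho_5(\theta))$. We use the following result.

*Theorem of Bombieri, Masser and Zannier* [3, Theorem 2]: Let an irreducible curve in $(\mathbb C^*)^n$ be defined over $\overline{\mathbb Q}$, and suppose that no nontrivial monomial in the coordinates is constant on it. Then only finitely many of its points have coordinates that satisfy two independent multiplicative relations.

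Since $\rho_j(0)=1$, a constant monomial in the $\rho_j$ equals 1 and is therefore trivial. Also, $\rho_1$ is injective. Hence, only finitely many $z\in\mathbb C$ give two independent relations among the $\rho_j(z)$.

**Lemma 4:** Let $L\ge1/\theta$, $H=L^{0.495}$, and $\mathcal B=\{m\in\mathbb Z^5:|m|_\infty\le H\}$. Then $\mathcal B$ can be divided into at most $2H+1$ slices of at most $L^3$ points each, such that for distinct $m,m'$ in a slice:

(a) $|(m-m')\cdot y|>e^{-L/2}$;

(b) the numbers $\log|(m-m')\cdot y|$ all lie in five intervals of length $3\log L$.

*Proof:* Let $m,m'\in\mathbb Z^5$ be linearly independent, with entries at most $2H$ in modulus. Write $\prod\rho_j^{m_j}=\Pi^+/\Pi^-$, where $\Pi^\pm$ are products of at most $10H$ factors $1-\alpha_sz$. Put $f=\Pi^+-\Pi^-$, and define $\tilde f$ from $m'$ in the same way. Both polynomials are nonzero. Since $0<\Pi^\pm(\theta)\le1$, we have $|f(\theta)|\le|m\cdot y|$, and likewise $|\tilde f(\theta)|\le|m'\cdot y|$.

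Let $G$ be the monic greatest common divisor of $f$ and $\tilde f$. Each root of $G$ is one of the numbers $1/\alpha_s$ or belongs to the finite set above. For small $\theta$, all these points, including 0, are at distance at least $\theta$ from $\theta$. So $|G(\theta)|\ge\theta^{10H}$.

We seek polynomials $A,\tilde A$ of degree at most $10H$ such that $Af+\tilde A\tilde f$ is monic of degree $\deg G$. This is a solvable linear system, and every solution gives $Af+\tilde A\tilde f=G$. By Cramer's rule, some solution has coefficients that are quotients of minors of order at most $CH$.

Each minor is an integer polynomial in the rates, with degree at most $CH^2$ and with coefficients of total modulus at most $e^{CH^2}$. The rates are algebraic, so Liouville's inequality bounds a nonzero minor below by $e^{-CH^2}$. Evaluating at $\theta$, we get

$$\max(|m\cdot y|,|m'\cdot y|)\ge\theta^{10H}e^{-CH^2}>e^{-L/2}.$$

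Thus, the vectors with $|m|_\infty\le2H$ and $|m\cdot y|\le e^{-L/2}$ lie on one line through 0. Slice $\mathcal B$ by the value of a coordinate that is not constant on this line. This gives (a).

If (b) failed, there would be six integer vectors with entries at most $2H$ in modulus, whose values $|m\cdot y|$ are nonzero and have successive ratios greater than $L^3$. These vectors satisfy a nontrivial integer relation with coefficients at most $5!(2H)^5\le CL^{5/2}$. Take its scalar product with $y$. Among the terms with nonzero coefficient, the one with the largest value exceeds all the others together. This is a contradiction. □

The separation in (a) is very weak. It will suffice because, by (b), the distances occupy only $O(\log L)$ of the $L$ scales.

## VI. The Limiting Density

We now consider $q$ independent histories $\mathbf h=(h^1,\dots,h^q)$. Let $\Xi=\{\xi\in\mathbb V^q:\sum\xi_j=0\}$, and put

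$$Z_\ell(\mathbf h,v)=\int_{\xi\in\Xi,\ |\xi|\le e^\ell}\ \prod_{j=1}^qW_{h^j}(v_j\xi_j)\,d\xi.$$

Set $p=10^4q$. Our goal is to prove, for all integers $\ell\ge1$,

$$\mathbf E_\ell Z_\ell(\cdot,v)^p\le e^{1/\theta}\qquad\text{whenever all }|\log v_j|\le\tfrac12.\tag{7}$$

Let $Y_L(\mathbf g,w)$ be the integral of $\prod_jW_{g^j}(w_j\xi_j)$ over

$$A_L=\{\xi\in\Xi:\ |\xi|\le e^{L+1},\ |\xi_1|\ge e^{L-2}/q\}.$$

Put $F_L(w)=\mathbf E_L\min(1,Y_L(\cdot,w))$ if all $|\log w_j|\le\frac14$, and $F_L(w)=0$ otherwise. Finally, let

$$\Gamma(L,L')=\sup_{x,w_2,\dots,w_q>0}\ \sum_{g\in\mathcal H_{L'}}\Pr(g)\,F_L(xe^{-\tau(g)},w_2,\dots,w_q).$$

This measures how likely a common resonance over $L$ scales is, once one history has been rescaled by an independent random contraction. Bounding all factors but the first by 1 and using Lemma 2(a), we get, for every $L'$,

$$\Gamma(T,L')\le\Lambda e^{-cT/\theta}.\tag{8}$$

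The next lemma is an expansion of the type used by Khas'minskii [11].

**Lemma 5:** For each integer $r\ge2T$, choose an integer $L(r)\in[T,r/2]$. With a suitable $\Lambda$, put $\varepsilon(r)=\Lambda\,\Gamma(L(r),r-L(r))^{9/10}$. Then, for $v$ as in (7),

$$\mathbf E_\ell Z_\ell^p\le C_T\theta^{-q}\sum_{t\ge0}\ \sum_{\substack{r_1+\dots+r_t\le\ell\\ r_i\ge2T}}\ \prod_{i=1}^t\varepsilon(r_i).\tag{9}$$

Moreover, for a single history,

$$\mathbf E_\ell\Big(\int_{|\xi|\le e^\ell}W_h(\xi)\,d\xi\Big)^p\le e^{1/\theta}e^\ell.\tag{10}$$

*Proof:* Fix $\mathbf h\in\mathcal H_\ell^q$. Write $U$ for the integrand, $Z_k=Z_k(\mathbf h,v)$, and $N_k=Z_k/Z_{k-1}-1$. By Lemma 3(a), $0\le N_k\le C$. Therefore,

$$Z_\ell\le C_T\prod_{2T\le k\le\ell-2}(1+N_k).$$

Split this product into residue classes modulo $2T$, and apply the inequality of arithmetic and geometric means. Since $(1+N_k)^{2Tp}\le1+C_TN_k$, we obtain

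$$Z_\ell^p\le C_T\sum_{k_1<\dots<k_t}\ \prod_{i=1}^tC_TN_{k_i}.\tag{11}$$

The sum includes the empty sequence. It has $k_t\le\ell-2$ and gaps $r_i=k_i-k_{i-1}\ge2T$, where $k_0=0$.

Fix one such sequence, and put $L_i=L(r_i)$. Cut $h^j$ at the depths $k_i-L_i+\log v_j$ and $k_i+\log v_j$. Each gap then gives a newer piece in $\mathcal H_{r_i-L_i}$ and an older piece in $\mathcal H_{L_i}$.

Consider one gap, and write $k=k_i$, $L=L_i$, $a=k-L$. Let $\mathbf g$ be its $q$ older pieces. Let $U''$ be the product of the factors of $U$ in these pieces, and $U'$ the product of all newer factors. Then $U\le U'U''$.

Divide $\Xi$ into cubes $Q$ of side $e^a$. The function $U/U'$ equals 1 at the origin. Hence, both parts of Lemma 3 give

$$\int_QU'\le C\int_{|\xi|\le e^a}U'\le\Lambda Z_a\le\Lambda Z_{k-1}.$$

The cubes that meet $\{e^{k-1}<|\xi|\le e^k\}$ lie in $\{e^{k-2}\le|\xi|\le e^{k+1}\}$, because $L\ge T$. On each of them, $U''$ varies by a factor of at most $\Lambda$. Thus,

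$$N_k\le\Lambda e^{-a\dim\Xi}\int_{e^{k-2}\le|\xi|\le e^{k+1}}U''.$$

Some coordinate of $\xi$ has length at least $|\xi|/q$. Rescale by $e^a$, and use (4) and $N_k\le C$. This gives

$$N_k\le\Lambda\,2^{J}\sum_{j=1}^q\min\big(1,Y_L^{(j)}(\mathbf g,w)\big).\tag{12}$$

Here $Y^{(j)}_L$ is $Y_L$ with coordinate $j$ in the role of coordinate 1, and $J$ counts the spoiled pairs of $\mathbf g$. By the choice of the cuts, $e^{-C\theta}\le w_j\le1$. Also $w_j=x_je^{-\tau(\tilde g^j)}$, where $\tilde g^j$ is the newer piece of the same gap, and $x_j$ depends only on $v_j$, the chosen depths, and the pieces of gaps $1,\dots,i-1$.

Multiply (12) over the gaps and apply Lemma 1(b). The pieces are now summed independently, and every piece of a gap carries the extra weight $(2K)^{O}$. The oldest remainders have total mass at most $(C/\theta)^q$.

Sum over gap $t$ first, then over gap $t-1$, and so on. Within one gap, use Hölder's inequality with exponents $10$ and $10/9$, together with Lemma 1(c). The result is at most $\Lambda\,\Gamma(L_i,r_i-L_i)^{9/10}$, whatever the $x_j$ are. With (11), this proves (9).

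The same argument applies to one history, with $\Xi$ replaced by $\mathbb V$. Take $L(r)=T$ for all $r$. The bound (8) still holds, so $\varepsilon(r)\le1$ when $T$ is large. There are at most $2^\ell$ sequences, and (10) follows. □

The main step is to make the bound for long gaps summable.

**Lemma 6:** Let $L\ge1/\theta$ be an integer, and suppose that (7) holds for all $\ell<L$. Then $\Gamma(L,L')\le\Lambda L^{-4/3}$ for $L'\in\{L,L+1\}$.

*Proof:* Fix $w_2,\dots,w_q$ with $|\log w_j|\le\frac14$, and regard $F_L$ as a function of $w_1$. We first prove that, for every $x>0$,

$$\sum_{m\in\mathcal B}F_L(xe^{-m\cdot y})\le\Lambda HL^{0.02},\tag{13}$$

where $H$ and $\mathcal B$ are as in Lemma 4. Fix one slice. Let $V$ be the set of its values $w_1=xe^{-m\cdot y}$ with $|\log w_1|\le\frac14$. It suffices to show that $\sum_{w_1\in V}F_L(w_1)\le\Lambda L^{0.02}$.

*Step 1: Bounds on ranges of scales.* For $\mathbf g\in\mathcal H_L^q$ and integers $0\le a<b\le L-1$, put

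$$Z_{a,b}(w_1)=e^{-a\dim\Xi}\int_{\xi\in\Xi,\ |\xi|\le e^b}\prod_jW_{g^j}^{a,b}(w_j\xi_j)\,d\xi,$$

$$S_{a,b}^j=e^{-aD}\int_{\xi\in\mathbb V,\ |\xi|\le e^b}W_{g^j}^{a,b}(\xi)\,d\xi.$$

Cut each history at depths $a$ and $b$. By (4), $Z_{a,b}(w_1)$ is at most $2^J$ times $Z_{b-a}$ of the middle pieces. Their scale factors depend only on $w$ and the newest pieces, and have logarithms of modulus at most $\frac14+C\theta$. The integrals $S^j_{a,b}$ are bounded in the same way. Lemma 1(b), (c), the Cauchy–Schwarz inequality, (7) and (10) now give

$$\mathbf E_LZ_{a,b}(w_1)^{p/2}\le\Lambda,\qquad\mathbf E_L(S_{a,b}^j)^{p/2}\le\Lambda e^{(b-a)/2}.$$

There are at most $L^5$ triples $(a,b,w_1)$ with $w_1\in V$. By Markov's inequality, outside a set of $\mathbf g$ of mass $\Lambda L^{-3}$, we have for all of them and all $j$

$$Z_{a,b}(w_1)\le L^{16/p},\qquad S_{a,b}^j\le L^{16/p}e^{(b-a)/p}.\tag{14}$$

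Since $|V|\le L^3$, the exceptional set contributes at most $\Lambda$ to $\sum_VF_L$.

*Step 2: Counting resonances.* Fix $\mathbf g$ satisfying (14). Let $\Sigma\subset\mathbb V^q$ be the union, over $w_1\in V$, of the sheets

$$\{(w_1\xi_1,\dots,w_q\xi_q):\xi\in A_L\}.$$

Suppose that points on the sheets $w_1$ and $w_1'$ are within distance $r$. Then their parameters $\xi_2,\dots,\xi_q$ are within $Cr$. So are their parameters $\xi_1$, because $\sum\xi_j=0$. As $|\xi_1|\ge ce^L$, we get

$$|w_1-w_1'|\le Cre^{-L}.\tag{15}$$

Put $G^{a,b}(x_1,\dots,x_q)=\prod_jW_{g^j}^{a,b}(x_j)$ and

$$M(a)=\sum_Q\sup_QG^{a,\infty},$$

where $Q$ runs over the cubes that meet $\Sigma$ in a grid of side $e^a$ in $\mathbb V^q$. Clearly $M(L-1)\le C$. By (15) and Lemma 4(a), a unit cube meets at most one sheet. Hence,

$$\sum_{w_1\in V}Y_L(\mathbf g,w)\le CM(0).$$

For $a<b$, Lemma 3(b) gives

$$M(a)\le\Lambda M(b)\,\max_Q\ e^{-aqD}\int_{\mathcal N(Q)}G^{a,b}.\tag{16}$$

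Here $Q$ has side $e^b$, and $\mathcal N(Q)$ is the $Ce^a$-neighborhood of $\Sigma\cap Q$. We bound (16) in two ways.

First, $\mathcal N(Q)$ always lies in a product of $q$ balls of radius $Ce^b$. By Lemma 3(a),

$$M(a)\le\Lambda M(b)\prod_jS_{a,b}^j.\tag{17}$$

Second, suppose that no distance between points of $V$ lies in $(e^{a-L},C_1e^{b-L}]$, where $C_1$ is a large constant. By (15), all sheets that meet $Q$ then have their first scale factor within $e^{a-L}$ of one $w_1\in V$. So $\mathcal N(Q)$ lies in the set of points

$$(w_1\xi_1+\zeta,\ w_2\xi_2,\ \dots,\ w_q\xi_q),$$

where $|\zeta|\le Ce^a$ and $\xi$ ranges over a ball of radius $Ce^b$ in $\Xi$. For each fixed $\zeta$, apply Lemma 3(a), in which $\zeta$ only affects the phases $\gamma_j$. We get

$$M(a)\le\Lambda M(b)\max_{w_1\in V}Z_{a,b}(w_1).\tag{18}$$

By Lemma 4(b), the numbers $L+\log|w_1-w_1'|$, for distinct $w_1,w_1'\in V$, lie in five intervals of length $3\log L+C$. Enlarge these intervals by a constant, so that their endpoints are integers. They then cover at most five subintervals of $[0,L-1]$, of total length at most $20\log L$.

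On these subintervals we use (17). On the remaining ones, at most six in number, we may use (18). By (14),

$$M(0)\le\Lambda L^{[16(6+5q)+20q]/p}\le\Lambda L^{0.02}.$$

This proves (13).

*Step 3: The random contraction.* The histories in $\mathcal H_{L'}$ have lengths $n$ between $cL/\theta$ and $CL/\theta$. It remains to bound the sum of $E\,F_L(xe^{-\tau(h_n)})$ over these $n$.

Fix $n$, and condition on the actions and parents. Outside the exceptional event of Lemma 2(b), choose five disjoint groups of $cn$ steps of the kind described there. The steps of group $j$ are to have the action $i(s_j)$. The response at such a step can be drawn by using, with probability $c$, a fair coin between $s_j$ and $s_j'$, and otherwise a residual law.

Put $k=\lfloor L^{0.98}\rfloor$. Outside an event of probability $Ce^{-cn}$, each group uses at least $k$ fair coins. Reveal everything except the outcomes of the first $k$ coins in each group. Then

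$$\tau(h_n)=\tau_0+m\cdot y,$$

where $\tau_0$ is known. The coordinates of $m$ are independent binomial variables with parameters $k$ and $\frac12$, shifted by $-\lfloor k/2\rfloor$.

The probability that $m\notin\mathcal B$ is at most $Ce^{-cL^{0.01}}$. Since $F_L\le\Lambda$, all exceptional events together, summed over $n$, contribute at most $\Lambda L^{-2}$.

Each value of $m$ has probability at most $Ck^{-5/2}\le CL^{-2.45}$. By (13), the values $m\in\mathcal B$ contribute at most $\Lambda HL^{-2.43}$ to the conditional expectation. They contribute nothing unless $|\tau_0-\log x|\le CH$. In that case, $|\tau(h_n)-\log x|\le2CH$ with conditional probability at least $\frac12$. On each trajectory, the latter inequality holds for at most $CH/\theta$ values of $n$, with a larger $C$. Therefore,

$$\Gamma(L,L')\le\Lambda H^2L^{-2.43}+\Lambda L^{-2}\le\Lambda L^{-4/3}.\qquad\square$$

*Proof of Theorem 1:* We prove (7) by induction on $\ell$. Put $r_*=e^{A/\theta}$, with a constant $A\ge1$ to be chosen. In Lemma 5, take $L(r)=T$ for $r\le r_*$, and $L(r)=\lfloor r/2\rfloor$ for $r>r_*$.

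Only gaps $r\le\ell$ occur in (9), and for them $L(r)<\ell$. So the induction hypothesis allows us to apply Lemma 6 to the gaps $r>r_*$. Together with (8), it gives

$$\sum_{2T\le r\le\ell}\varepsilon(r)\le\Lambda e^{(A-cT)/\theta}+\Lambda\sum_{r>r_*}r^{-6/5}\le e^{(C+A-cT)/\theta}+e^{(C-A/5)/\theta}.$$

The constants $C,c$ do not depend on $A$, $T$ or $\ell$. Choose first $A$, then $T$, so that both exponents are negative. For small $\theta$, the sum is at most $\frac12$. Then (9) gives

$$\mathbf E_\ell Z_\ell^p\le2C_T\theta^{-q}\le e^{1/\theta}.$$

For $\ell\le r_*$, no induction hypothesis is used. Thus (7) holds for all $\ell$, and the restriction on $\theta$ depends only on the scheme, $\delta$ and $q$.

Now fix $\ell$, and let $n$ be even and large. Cut $h_n$ at depth $\ell$. The free pairs of the newer piece are free in $h_n$. By Lemma 1(a), (b),

$$|E\,\mathrm e(\theta^{-2}\xi\cdot\mathbf P(n))|\le\mathbf E_\ell\big[K^{O(g)}W_g(\xi)\big].$$

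Letting $n\to\infty$, we get the same bound for $|\hat\nu(\theta^{-2}\xi)|$, where $\hat\nu$ is the Fourier transform of $\nu$. Multiply $q$ such bounds and integrate. Hölder's inequality, Lemma 1(c) and (7) give

$$\int_{\xi\in\Xi,\ |\xi|\le e^\ell}\ \prod_{j=1}^q|\hat\nu(\theta^{-2}\xi_j)|\,d\xi\le\Lambda.$$

The bound does not depend on $\ell$. Hence $\prod_j|\hat\nu(\xi_j)|$ is integrable over $\Xi$.

Let $f_\epsilon$ be the convolution of $\nu$ with a centered Gaussian of covariance $\epsilon I$ on $\mathbb V$. By Fourier inversion,

$$\int f_\epsilon^{\,q}\le C\int_\Xi\prod_{j=1}^q|\hat\nu(\xi_j)|\,d\xi<\infty,$$

uniformly in $\epsilon$. A weak limit in $L^q$, as $\epsilon\to0$, is a density for $\nu$. □

Thus, under the conditions of Theorem 1 and for small $\theta$, Hölder's inequality gives $\nu(E)\le C_\theta\,\mathrm{vol}(E)^{1-1/q}$ for every Borel set $E\subset\Delta$. The algebraicity of the rates enters only through Lemma 4.

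## VII. Conclusion

In this paper, we studied the limiting distribution of Multiple Response Linear automata with positive algebraic rates. If some action has six different rates, and the response probabilities are bounded below, then for each finite $q$ the limit has a density in $L^q$ for every sufficiently small step size. The same proof gives explicit families of self-similar measures that are absolutely continuous on a whole interval of parameters.

We have not computed the threshold $\theta_0$, and we do not know whether the density is bounded or continuous. The proof needs several different rates, so it does not settle the problem for Bernoulli convolutions. An open problem is to find the least rank for which Theorem 1 holds.
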